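# The Limits of Learning Waiting-Time Effects via Priority-Queue Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Applicants to rationed public services are affected by how long they wait as well as by whether they are served. Lee, Sundberg, Welle and Wilder (2026) showed that randomizing applicants into priority queues gives root-$n$ estimates of effects of receiving treatment, even under endogenous arrivals. They proposed extending the method to treatment timing, and we determine how far that extension can go.

First, we consider their class of designs, in which the assignment policy is constant over time. With steady arrivals and budgets over $\tau$ periods, the minimax mean squared error for the effect of waiting $w$ periods is of order $w/\tau$. The lower bound holds for every number of applicants and every number of queues, so no such design permits consistent estimation. Three queues attain the bound.

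Second, we let the policy change over time and adapt to the data. Three queues then suffice to compare one delay with immediate treatment at the root-$n$ rate. Comparing two positive delays, however, requires about $\tau/2$ queues. We locate this threshold to within two queues. For delays $w$ and $2w$ and $K\le\tau/32$ queues, we show that the minimax error is of order $\min\{w/(\tau\sqrt K),\,w^2/(\tau K),\,1/K\}$.

## 1 Introduction

A waitlist determines both who receives a service and when. Housing offered after a year may not have the same effect as housing offered at once. An agency deciding whether to spend money on shorter waits needs to know the difference.

Lee et al. (2026) introduced an experiment suited to such agencies. Each applicant is placed at random in a priority queue, with probabilities that depend on covariates, and the agency then follows its usual service rule. When arrival times are related to outcomes, the queue serves as an instrument. Although applicants compete for slots, the resulting estimators have the same asymptotic variance as with independent data. The analysis assumes that outcomes do not depend on the time of treatment, and the paper closes by proposing that timing be incorporated.

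This looks promising, because priority acts directly on waiting time. With enough queues, one might expect to produce any desired spread of waits. We show that this expectation is false, and we give matching upper and lower bounds in two settings.

First, under any policy that is constant over time, an experiment lasting $\tau$ periods is worth on the order of $\tau/w$ observations on the effect of waiting $w$ periods (Theorems 1 and 2). More applicants, more queues and less targeting each improve the error by at most a constant factor. Smoothness of the outcome model does not restore consistency.

Second, we characterize what time-varying and adaptive policies can learn. A combinatorial index determines the number of queues that an estimand requires, to within two (Theorem 3). One delay needs only three queues, while two delays need a number that grows linearly with the horizon. We also find the minimax rate when fewer queues are available (Theorem 4).

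**Relevant literature:** Our starting point is Lee et al. (2026), who build on Wilder and Welle (2025). Like de Chaisemartin and Behaghel (2020) on randomized waitlists, these papers concern binary treatment. Work on experiments in congested systems estimates how prices or scheduling rules affect system performance (Li et al., 2023; Jia et al., 2026). Godøy et al. (2024) use congestion as an instrument for waiting time, which restricts how outcomes may vary with arrival date. AlHamidi et al. (2026) obtain an error floor for timing decisions from a different source, a partially identified risk distribution. We know of no earlier minimax bounds for waiting-time effects under priority randomization.

Staggered-adoption and switchback experiments let the designer choose treatment dates directly (Athey and Imbens, 2022; Bojinov et al., 2023). In switchbacks, carryover limits precision in much the way that $w$ does here. In our model the limit comes from the service rule alone.

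Several of our tools have precedents. Hiding independent perturbations where no observations fall is Bakhvalov's (1959) method for numerical integration. Priority queues near their critical level are studied by Formentin and Swart (2015), among others. Mittal et al. (2016) observe that unlimited priority levels can reproduce any feasible single-server schedule. Our index is a strict-priority analogue of the classical count of parallel queues needed to sort a permutation (Tarjan, 1972).

## 2 Basic setup and classes of designs

We use the mechanism of Lee et al. (2026). Each of $n$ units has an arrival time $A\in(0,\tau]$, covariates $X$, and a *cohort* $S\equiv\lceil A\rceil$. On arrival it receives a permanent queue label $Q\in\{1,\ldots,K\}$. One unit *outranks* another if it has a smaller label, or the same label and an earlier arrival time. At each date $t\in\{1,\ldots,\tau\}$, the $b$ highest-ranked waiting units are treated, and unused slots expire. The *wait* $W$ is the treatment date minus $S$, with $W=\infty$ for units still untreated at the end.

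Our one change is to index potential outcomes by the wait. Units are iid draws of $(A,X,Y^0,Y^1,\ldots,Y^\infty)$ with every $Y^d\in[0,1]$. The analyst observes $(A,X,Q,W,Y^W)$ for each unit. Lee et al. treat the case in which $Y^d$ is the same for all finite $d$.

**Assumption 1 (Steady system).** $A$ is uniform on $(0,\tau]$ and independent of $X$. The budget $b=\beta n/\tau$ is a positive integer, where $\beta\in(0,1)$.

We maintain this assumption throughout. It is the simplest case of the stable-budget and independent-arrival conditions of Lee et al. The law of $X$ is known. The law of the potential outcomes given $(A,X)$ is unrestricted, so arrivals may be endogenous in their sense.

For $0\le v<w<\tau$, the estimand is
$$\psi_{v,w}\equiv\mathbb E(Y^w-Y^v\mid S\le\tau-w).$$
The conditioning keeps only those cohorts for which both waits fit within the horizon.

A *static* design draws labels independently from a policy $\theta(X)$, as in Lee et al. The policy may depend on $n$, $\tau$ and the estimand, and may itself be drawn at random before the experiment. An *adaptive* design may choose each label using the time, external randomness, and everything observed so far, including outcomes.

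We write $\mathcal R_n^{\rm st}(\psi,K)$ and $\mathcal R_n^{\rm ad}(\psi,K)$ for the minimax risk
$$\inf_{\text{design},\ \widehat\psi}\ \sup_{\text{outcome laws}}\ \mathbb E(\widehat\psi-\psi)^2$$
over static and adaptive designs, respectively, with at most $K$ queues. The positive constants $c$ and $C$ depend only on their subscripts and may change from line to line. The notation $O(\cdot)$ refers to $n\to\infty$ with everything else fixed.

## 3 What can static designs learn about waiting?

When arrivals are exogenous, timing poses no difficulty. A congested queue gives different waits to units that arrive at different times, and those units are comparable.

**Proposition 1.** Suppose the potential outcomes are independent of $A$ given $X$. Then a static design with three queues estimates every $\psi_{v,w}$ with mean squared error $O(1/n)$.

Under endogenous arrivals, one cohort cannot stand in for another. We need waits of length $w$ throughout the horizon, and no static design supplies them reliably.

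**Lemma 1 (Hidden blocks).** Let $2\le w\le\tau-7$, $T\equiv\tau-w$ and $\ell\equiv\min\{\lceil w/8\rceil,\lfloor T/7\rfloor\}$. Call a block of $\ell$ consecutive cohorts *hidden* if none of its units has $|W-w|<\ell$. There is a family of disjoint blocks in $\{1,\ldots,T\}$, depending only on $(w,\tau)$, with the following property. For every $n$, every $K$ and every static design, the expected number of hidden blocks in the family is at least $c_\beta T/\ell$.

To see why, consider the queue at the margin of the budget. The backlog in that queue and those above it is a reflected random walk, and a wait of $w$ corresponds to a particular backlog. If the walk is slow to approach that level, early cohorts wait too little. If it is fast, it has a fixed chance of climbing several times as far, and late cohorts wait too long. Additional queues do not fill the gaps, because an ordinary fluctuation in high-priority arrivals shuts out all lower queues at once.

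**Theorem 1 (Lower bound for static designs).** Let $2\le w\le\tau-7$ and $0\le v<w$. For every $n$ and every $K$,
$$\mathcal R_n^{\rm st}(\psi_{v,w},K)\ \ge\ c_\beta\,\frac w\tau .$$
This remains true if outcomes are known to be binary and monotone in the wait.

The obstacle is not simply a zero propensity, since each unit may have a positive chance of waiting $w$. All units share one congestion path, so whole blocks of cohorts miss that wait together. Dependence between assignments, which Lee et al. show to be negligible for treatment receipt, determines the rate for treatment timing.

Lemma 1 excludes a whole range of waits around $w$, so interpolation cannot remove the problem.

**Corollary 1 (Smooth outcomes).** Suppose in addition that $w\le\tau/2$. Restrict the model to laws with $\mathbb E(Y^d\mid A=a)=f(a/\tau,d/\tau)$ for finite $d$, where $f$ lies in the unit ball of the Hölder space $C^\gamma$, $\gamma>0$. For every $n$ and $K$, the minimax risk for $\psi_{0,w}$ over static designs is at least $c_{\beta,\gamma}(w/\tau)^{2\gamma+1}$.

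Both bounds depend on time only through $w/\tau$, so allocating more frequently does not help either. The next result shows that Theorem 1 is sharp.

**Theorem 2 (Three queues attain the bound).** Let $2\le w<\tau$ and $b\ge Cw\log^2w$. There is a static design under which every $\psi_{v,w}$ with $0\le v<w$ can be estimated with mean squared error at most $C_\beta w/\tau$. The design has three queues, so
$$\mathcal R_n^{\rm st}(\psi_{v,w},3)\ \le\ C_\beta\,\frac w\tau .$$

The design sends about $\sqrt{b/w}$ randomly chosen units per period to a middle queue placed just inside the budget. Waits in that queue climb above $w$ and return to zero about once every $w$ periods, up to a constant factor. Each descent gives a full view of one cohort.

Only the middle queue is used for estimation. All other units, a fraction tending to one, may be divided between the other two queues by need. Thus, up to constants, the tradeoff between targeting and precision is flat for this estimand.

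## 4 How many queues does a time-varying design need?

A time-varying policy can build a backlog deliberately and then hold it steady. What remains is a constraint imposed by strict priority itself.

A *cell* is a pair $(s,t)$ of a cohort and a treatment date, with mean $\mu(s,t)\equiv\mathbb E(Y^{t-s}\mid S=s)$. Let $\mathcal C$ be a set of cells with $1\le s<t\le\tau$. Draw an edge
$$(s,t)\to(s',t')\qquad\text{if } s'\le t<t',$$
and call it an *overtake* if also $s'\le s$. An edge means that the first cell is served while the second is waiting. An overtake means that arrival order cannot account for this. Let $\kappa(\mathcal C)$ be the largest number of overtakes on a directed path in $\mathcal C$.

**Theorem 3 (Number of queues required).** Let $\psi=\sum_{e\in\mathcal C}a_e\mu(e)+\sum_sa'_s\mu(s,s)$, with every $a_e\ne0$.

(a) If $K\le\kappa(\mathcal C)$, then $\mathcal R_n^{\rm ad}(\psi,K)\ge\min_ea_e^2/(4\tau^2)$ for every $n$.

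(b) If $K\ge\kappa(\mathcal C)+3$, then $\mathcal R_n^{\rm ad}(\psi,K)=O(1/n)$. One design, whose probabilities depend only on the cohort, estimates all the $\mu(e)$ and $\mu(s,s)$ at this rate.

**Corollary 2 (One delay versus two).** For $1\le w<\tau$, we have $\mathcal R_n^{\rm ad}(\psi_{0,w},3)=O(1/n)$. For $1\le v<w$ and $\tau\ge2w-v$, the cells of $\psi_{v,w}$ have
$$\kappa=\Big\lfloor\frac{\tau-2w+v}{2}\Big\rfloor+1 .$$
Hence $\kappa+1$ queues are necessary for uniformly consistent estimation of $\psi_{v,w}$, and $\kappa+3$ suffice for the root-$n$ rate.

With two delays, a short-wait unit must have strictly higher priority than the long-wait units it passes. Those units must in turn be served while newer short-wait units are waiting. The labels in use are therefore forced upward every two periods.

As an illustration, take a ten-year program with monthly allocation. Three queues can compare a twelve-month wait with immediate treatment. Comparing a twelve-month wait with a six-month wait needs at least 53 queues, and 55 suffice.

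A program may have far fewer queues than this. For delays $w$ and $2w$, the best error is then as follows.

**Theorem 4 (Minimax rate for adaptive designs).** Let $w\ge2$, $\tau\ge4w$ and $3\le K\le\tau/32$. Define
$$\rho\equiv\min\Big\{\frac{w}{\tau\sqrt K},\ \frac{w^2}{\tau K},\ \frac1K\Big\}.$$
Then $\mathcal R_n^{\rm ad}(\psi_{w,2w},K)\ge c\rho$ for every $n$, and $\limsup_{n\to\infty}\mathcal R_n^{\rm ad}(\psi_{w,2w},K)\le C\rho$.

For bounded $K$, the rate is again $w/\tau$. For this comparison, then, neither extra queues alone nor adaptivity alone improves on the order achieved in Theorem 2. The lower bounds in Theorems 3 and 4 use only that treated units outrank those left waiting, so they hold for every budget sequence.

## 5 Conclusion

Under endogenous arrivals, the root-$n$ guarantees of priority-queue randomization do not extend from treatment receipt to treatment timing. Static designs have minimax error of order $w/\tau$. A planned change in assignment probabilities removes this floor for one delay. An agency that wants to compare several delays needs many queues, stronger assumptions on outcomes, or a different service rule, such as reserved slots for each delay.

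Some questions remain open. Our constants are not optimized, Theorem 2 does not cover very small per-period budgets, and Theorem 3 leaves two values of $K$ undecided. Theorem 1 concerns a steady system, and large swings in supply or demand can play the role of a time-varying policy. We have also not modeled abandonment or changes of label during the wait.

## A Proofs

Throughout, $m\equiv n/\tau$ is the mean cohort size, so $b=\beta m$. A backlog at date $t$ is counted after that date's allocation. Averages over empty sets are zero.

### A.1 Preliminary lemmas

We begin with five lemmas of a standard kind. The first turns missing observations into a risk bound.

**Lemma 2.** Let $\omega_j$ be finitely many independent fair bits. Suppose $Y^d=g_0(A,d)+\sum_j\omega_jg_j(A,d)$ defines a law in the model for every $\omega$, with estimand $a_0+\sum_ja_j\omega_j$. Call $j$ *exposed* if $g_j(A_i,W_i)\neq0$ for some unit $i$. Under any static or adaptive design, every estimator has worst-case mean squared error at least
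$$\tfrac14\,\mathbb E\sum_{j\text{ unexposed}}a_j^2 .$$

*Proof.* Fix the arrivals, the covariates, and all randomness in the design and estimator. By induction over time, changing unexposed bits changes no label, wait or observed outcome. It therefore also leaves the exposed set unchanged.

The values of $\omega$ thus split into subcubes whose free coordinates are the unexposed bits. The estimator is constant on each subcube, so its mean squared error there is at least the variance of the estimand, $\frac14\sum_{j\text{ unexposed}}a_j^2$. Averaging gives the bound. ∎

Call the units sharing a queue and a cohort a *group*. The *fluid allocation* applies the service rule to divisible groups whose sizes equal their expectations.

**Lemma 3.** Suppose labels are drawn independently, with fixed probabilities that depend only on the cohort. The number of units treated from any group at any date differs from its fluid value by $O(\sqrt n)$ in $L_2$.

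*Proof.* At each date, an available group receives the smaller of its remaining size and the budget left by the groups ahead of it. The treated counts are therefore Lipschitz functions of the group sizes, with a constant depending only on $(K,\tau)$; compare Lemma 3 of Lee et al. (2026). Each group size is binomial with variance at most $n$. ∎

The next lemma compares $n$ iid units with a Poisson$(n)$ number of iid units. We mark the latter model with a star.

**Lemma 4.** Let $F\ge0$ be a function, and $E$ an event, determined by the units that fall in a fixed set of probability $\pi\le1-\epsilon$.

(a) $\mathbb EF\le C\epsilon^{-1/2}\,\mathbb E^*F$.

(b) If $\mathbb P^*(E)\ge\eta>0$ and $n\ge C_{\epsilon,\eta}$, then $\mathbb P(E)\ge c_{\epsilon,\eta}$.

*Proof.* Given the number $j$ of units in the set, their law is the same in both models. The likelihood ratio of that number is
$$\frac{\mathbb P\{\mathrm{Bin}(n,\pi)=j\}}{\mathbb P\{\mathrm{Poi}(n\pi)=j\}}=\frac{\mathbb P\{\mathrm{Poi}(n(1-\pi))=n-j\}}{\mathbb P\{\mathrm{Poi}(n)=n\}}.$$
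By Stirling's formula, the denominator is of order $n^{-1/2}$ and the numerator is at most $C(\epsilon n)^{-1/2}$. This gives (a).

For (b), Chebyshev's inequality gives $|j-n\pi|\le\sqrt{2n/\eta}$ with $\mathbb P^*$-probability at least $1-\eta/2$. For such $j$, the value $n-j$ lies within $\sqrt{2/(\epsilon\eta)}$ standard deviations of the mean $n(1-\pi)\in[\epsilon n,n]$. The Poisson local limit theorem then bounds the ratio below for large $n$. ∎

The last two lemmas concern iid Poisson$(\lambda)$ arrival counts $N_t$ and the backlog $V_t=(V_{t-1}+N_t-b)_+$. Iterating the recursion gives
$$V_t=\sup_{j\ge0}\Sigma_j,\qquad\Sigma_j\equiv\sum_{i=t-j+1}^t(N_i-b).\tag{1}$$
The supremum is over $j\le t$ when $V_0=0$. Taking it over all $j$ defines the stationary backlog when $\lambda<b$ (Loynes, 1962).

**Lemma 5.** Let $x\equiv b-\lambda>0$. For the empty or the stationary start, and $y>0$,
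$$\mathbb P(V_t\ge y)\le e^{-xy/b},\qquad\mathbb P(V_{t-k},\ldots,V_t\text{ are all positive})\le e^{-kx^2/(2b)}.$$

*Proof.* The case $\lambda=0$ is trivial. Otherwise put $\alpha=\log(b/\lambda)\ge x/b$ and $I=b\alpha-x\ge x^2/(2b)$. Then $\exp(\alpha\Sigma_j+jI)$ is a positive martingale in $j$ with mean one. On the first event it reaches $e^{\alpha y}$. On the second, $\Sigma_j>0$ for some $j>k$, so it reaches $e^{kI}$. The maximal inequality gives both bounds. ∎

**Lemma 6.** Let $z>0$, let $H\ge1$ be an integer, and suppose $\lambda\ge\max\{b/2,\,b-z\sqrt{b/H}\}$. With probability at least $c_z$, we have $\sum_{i=1}^jN_i\ge bj$ for all integers $j\in[H/4,H]$.

*Proof.* By monotonicity, assume $\lambda$ equals the stated maximum, so $\lambda\le b$. Let $M_j=\sum_{i\le j}(N_i-\lambda)$ and $g=\lceil H/4\rceil$. Since $H(b-\lambda)\le z\sqrt{bH}$, it suffices that
$$M_g\ge(z+2)\sqrt{bH}\qquad\text{and}\qquad\max_{g\le j\le H}|M_j-M_g|\le2\sqrt{bH}.$$
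These events are independent, and the second has probability at least $3/4$ by Kolmogorov's inequality.

Put $\nu=g\lambda\ge\max\{1/2,bH/8\}$. The first event has probability at least $\mathbb P\{\mathrm{Poi}(\nu)\ge\nu+3(z+2)\sqrt\nu\}$. This is bounded below for large $\nu$ by the central limit theorem, and for bounded $\nu$ by comparison with $\mathrm{Poi}(1/2)$. ∎

### A.2 Proof of Proposition 1

Let $\epsilon=\min\{\beta,1-\beta\}$. Ignoring covariates, assign queue 1 with probability $\beta-\epsilon/\tau$, queue 2 with probability $\epsilon$, and queue 3 otherwise. In the fluid allocation, queue 2 receives $\epsilon m/\tau$ slots at each date, and all of them go to cohort 1.

By Lemma 3, each wait $d<\tau$ is received by at least $\epsilon m/(2\tau)$ units, except with probability $O(1/n)$. Exogeneity and Assumption 1 make the potential outcomes independent of all arrival times and labels. The average outcome at wait $d$ therefore estimates $\mathbb EY^d$ with mean squared error $O(1/n)$, and $\psi_{v,w}=\mathbb EY^w-\mathbb EY^v$. ∎

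### A.3 Proof of Lemma 1

Let $h=\lfloor T/7\rfloor$ and $J=\lfloor h/\ell\rfloor$, so that $J\ge T/(28\ell)$. The family consists of blocks $(s,s+\ell]$ of two kinds:

- the *early* blocks, with $s\in\{0,\ell,\ldots,(J-1)\ell\}$;
- the *late* blocks, obtained by shifting the early ones by $5h$.

We may condition on the policy $\theta$. It suffices to show that either every early block or every late block is hidden with probability at least $c_\beta$.

Set $B=200$, and let $L\ge4B^2$ be a constant depending on $\beta$, chosen below. If $bw<L$, a block has no arrivals at all with probability
$$(1-\ell/\tau)^n\ge e^{-2b\ell/\beta}\ge e^{-2L/\beta},$$
and we are done. From now on assume $bw\ge L$.

**The marginal queue.** Let $\lambda_k=m\,\mathbb P(Q\le k)$, with $\lambda_0=0$. Since $Q$ is independent of $A$, we can represent the units as uniform points in $(0,\tau]\times(0,m]$. A point belongs to queue $k$ when its second coordinate, its *level*, lies in $(\lambda_{k-1},\lambda_k]$. We first work in the Poisson model.

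Put $\bar\lambda=b-B\sqrt{b/w}\in[b/2,b)$, and choose $k$ with $\lambda_{k-1}\le\bar\lambda<\lambda_k$. Let $U_t$ and $V_t$ be the backlogs in queues $<k$ and $\le k$, respectively. Let $N_t^-$ count period-$t$ arrivals in queues $<k$, and let $\bar N_t$ count those with level at most $\bar\lambda$. Define
$$R(s,j)=\sum_{i=s+1}^{s+j}(b-N_i^-).$$
We use three consequences of the service rule.

(i) If $V_s\le R(s,j)$, all units in queues $\le k$ and cohorts $\le s$ are treated by date $s+j$. Indeed, if one were still waiting, all $bj$ slots would have gone to units outranking it. There are at most $V_s-1+\sum_{i=s+1}^{s+j}N_i^-<bj$ of these. The same argument applies to $U_s$ and queues $<k$.

(ii) If $V_s\ge R(s,j)$, no unit in a queue $\ge k$ and a cohort $>s$ is treated at date $s+j$. At least $V_s+\sum_{i=s+1}^{s+j}N_i^-\ge bj$ units would have to be treated ahead of it on dates $s+1,\ldots,s+j$.

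(iii) If $\sum_{i=r+1}^t\bar N_i\ge b(t-r)$ for some $r<t$, no unit in a queue $>k$ is treated at date $t$. The arrivals counted all belong to queues $\le k$, and at least $b$ of them are still waiting when that allocation begins.

**Fluctuation bounds.** Let $x=b-\lambda_{k-1}$, $u=\lfloor w/2\rfloor$ and $y=0.9xu$. Then $x^2u/b\ge B^2/3$, and $R(s,j)$ has mean $xj$ and variance at most $bj$. Also $\ell\le u$, so $w+2\ell-1\le4u$. Chebyshev's inequality, Kolmogorov's inequality and Lemma 5 give, respectively,
$$\mathbb P^*\{R(s,u)<y\}\le\frac{300}{B^2},\quad\mathbb P^*\Big\{\max_{j\le w+2\ell-1}R(s,j)>5y\Big\}\le\frac{48}{B^2},\quad\mathbb P^*(U_s>y)\le\frac4{B^2}.\tag{2}$$

A unit of the block $(s,s+\ell]$ with $|W-w|<\ell$ is treated at a date in
$$I_s=[\,s+w-\ell+2,\ s+w+2\ell-1\,].$$
These dates lie within the horizon, because $s+\ell\le6h$ and $\ell\le h$. Put $r=s+\ell+u$. Since $2\ell-2<w/4$ and $\ell\le u$,
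$$w/4<t-r\le w\qquad\text{for all }t\in I_s.\tag{3}$$
By (1), $V_t$ has the law of the maximum of a random walk over $t$ steps. In particular, it is stochastically increasing in $t$. We now distinguish two cases.

**Case 1: $\mathbb P^*(V_h\ge y)\le1/2$.** For an early block, consider the events
$$V_{s+\ell}<y,\qquad R(s+\ell,u)\ge y,\qquad\sum_{i=r+1}^t\bar N_i\ge b(t-r)\ \text{ for all }t\in I_s.$$
They depend on disjoint sets of periods and so are independent. The first has probability at least $1/2$ because $s+\ell\le h$. So does the second, by (2). The third has probability at least an absolute constant, by (3) and Lemma 6 with $H=w$ and $z=B$.

On their intersection, (i) shows that the block's units in queues $\le k$ are treated by date $r<\min I_s$. By (iii), no unit in a queue $>k$ is treated during $I_s$. The block is hidden.

**Case 2: $\mathbb P^*(V_h\ge y)>1/2$.** The walk climbs by at least $y$ within $h$ steps with probability above $1/2$. Restarting it after each such climb gives $\mathbb P^*(V_s\ge5y)\ge2^{-5}$ for $s\ge5h$. For a late block, (2) then shows that the event
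$$V_s\ge5y\ge\max_{j\le w+2\ell-1}R(s,j),\qquad U_{s+\ell}\le y\le R(s+\ell,u)$$
has probability at least $1/32-352/B^2\ge1/64$.

On this event, (ii) shows that none of the block's units in queues $\ge k$ is treated by date $\max I_s$. By (i), its units in queues $<k$ are treated by date $r<\min I_s$. The block is hidden.

**Return to fixed $n$.** In both cases, the event is determined by the points outside $(6h,\tau]\times(b,m]$. This rectangle has probability at least $(1-\beta)/7$, and $n=b\tau/\beta\ge bw\ge L$. For $L$ large enough in terms of $\beta$, Lemma 4(b) shows that the event has probability at least $c_\beta$ with exactly $n$ units. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Give each block $(s_j,s_j+\ell]$ of Lemma 1 a bit $\omega_j$, and set
$$Y^d=\mathbf 1(d>w)+\mathbf 1(d=w)\sum_j\omega_j\mathbf 1(s_j<A\le s_j+\ell).$$
These outcomes are binary and monotone in $d$, and $\psi_{v,w}=(\ell/T)\sum_j\omega_j$. The bit of a hidden block is unexposed. By Lemmas 1 and 2, the risk is at least $c_\beta\ell/T$. Since $\ell\ge\min\{w/8,T/14\}$, we have $\ell/T\ge w/(14\tau)$. This proves Theorem 1.

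For the corollary, fix a smooth $\phi\ge0$ with compact support in $(0,1)\times(-1,1)$ and $\int\phi(a,0)\,da>0$. Set $Y^\infty=0$ and
$$Y^d=c_\gamma(\ell/\tau)^\gamma\sum_j\omega_j\,\phi\Big(\frac{A-s_j}\ell,\frac{d-w}\ell\Big).$$
The supports are disjoint, so the Hölder and range constraints hold when $c_\gamma$ is small. Also $Y^0=0$, and bits of hidden blocks are still unexposed. Each coefficient in $\psi_{0,w}$ is now multiplied by a constant times $(\ell/\tau)^\gamma$. Finally, $w\le\tau/2$ implies $\ell\ge w/14$, which gives the stated bound. ∎

### A.5 Proof of Theorem 2

If $w>\tau/2$, the estimator zero suffices. So assume $T\equiv\tau-w\ge\tau/2$. Fix $d\in\{0,\ldots,w\}$ and let $y_s=\mathbb E(Y^d\mid S=s)$. It is enough to estimate $T^{-1}\sum_{s\le T}y_s$ with a design that does not depend on $d$.

Let $\delta=\sqrt{b/w}$. The condition on $b$ ensures $2\delta\le b/2$. Assign queue 2 with probability $\delta/m$, regardless of $X$. Assign queue 1 with overall probability $(b-2\delta)/m$, by any rule based on $X$, and queue 3 otherwise.

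The estimator will depend only on units in queues 1 and 2, which have total probability below $\beta$. By Lemma 4(a), we may work in the Poisson model. For the analysis, we continue the arrivals and allocations beyond $\tau$.

**Selected cohorts.** Let $V_t$ be the backlog in queues 1 and 2. Lemma 5 with $x=\delta$ gives
$$\mathbb P^*(V_t,\ldots,V_{t+j}\text{ are all positive})\le e^{-j/(2w)}.\tag{4}$$
A *cycle* is an interval $(r,r']$ between consecutive zeros of $V$. A cohort is a *hit* if it has at least one queue-2 unit and all its queue-2 units wait exactly $d$. In each cycle $(r,r']$, *select* the first hit $s$ with $s+d>r+w$, if there is one.

Let $\chi_s$ indicate that cohort $s$ is selected. It is determined by the group sizes through period $s+d$, so it is observed for $s\le T$. A selected cohort satisfies $r+w<s+d\le r'$. Hence selected cohorts are more than $w$ apart.

**Frequency of selection.** Consider the stationary system, with arrivals in all periods $t\in\mathbb Z$. By (4), its cycles are finite. The probability $q$ that a cohort is selected is the same for all cohorts and depends only on $(b,w,d)$. We claim that $q\ge c/w$.

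Apply Lemma 6 to queue 1 with $H=2w$ and $z=3$. As in (iii) of Section A.3, queue 1 takes every slot on dates $w,\ldots,2w$ with probability at least an absolute constant $\eta>0$.

By (4), for a large absolute integer $L$, the cycle $(r,r']$ containing cohort $w$ lies in $[w-Lw,w+Lw]$ except with probability $\eta/4$. Every cohort in $[w,w+Lw]$ has a queue-2 unit except with probability $(Lw+1)e^{-\delta}$. This is at most $\eta/4$ by the condition on $b$.

Suppose all three events occur. Let $s$ be the last cohort in $[w,r']$ whose queue-2 units all wait at least $d$. It exists because cohort $w$ qualifies.

- If $s=r'$, its queue-2 units all wait zero. So $d=0$ and $s$ is a hit.
- If $s<r'$, some queue-2 unit of cohort $s+1$ is treated by date $s+d$. All queue-2 units of cohort $s$ outrank it, so they are treated by then as well. Again $s$ is a hit.

Queue 2 is not served on dates $w,\ldots,2w$, so $s+d>2w>r+w$. The cycle therefore contains a selected cohort. It follows that $(2Lw+1)q\ge\eta/2$, which proves the claim.

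**Bias.** Let $\Phi=\sum_{s=1}^Ty_s\chi_s$ in the system started empty. Couple this system with the stationary one by giving both the same arrivals in periods $t\ge1$. The stationary backlog is at least as large. So both systems are empty at its first zero $\zeta\ge0$, and they select the same cohorts after $\zeta$. Each selects at most $\zeta/w+1$ cohorts in $[1,\zeta]$. By (4),
$$\Big|\mathbb E^*\Phi-q\sum_{s=1}^Ty_s\Big|\le C.\tag{5}$$

**Variance.** The Efron–Stein inequality bounds the variance of a function of independent inputs by $\frac12\sum_i\mathbb E(\Phi-\Phi^{(i)})^2$, where $\Phi^{(i)}$ uses an independent copy of input $i$ (Steele, 1986). We take as inputs the group sizes in $\lceil\tau/w\rceil$ consecutive blocks of $w$ periods.

Resample the block $(t,t+w]$. Selection is unchanged for cohorts $s\le t-w$. It is also unchanged after the first date $\zeta\ge t+w$ at which both backlogs vanish. Hence $\Phi$ changes by at most $(\zeta-t)/w+2$.

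After date $t+w$, the two backlogs receive the same input and stay ordered. So $\zeta$ is the later of their first zeros from $t+w$ on, and (4) gives $\mathbb P^*(\zeta>t+w+j)\le2e^{-j/(2w)}$. The change in $\Phi$ thus has a bounded second moment, and
$$\mathrm{Var}^*(\Phi)\le C\tau/w.\tag{6}$$

**The estimator.** Let $\bar Y_s$ be the mean observed outcome of the queue-2 units in cohort $s$. We use
$$\frac1{qT}\sum_{s=1}^T\chi_s\bar Y_s.$$
Given all group sizes, these units are independent draws from the population conditional on $S=s$. In a selected cohort, all of them reveal $Y^d$. So $\sum_s\chi_s\bar Y_s$ has conditional mean $\Phi$ and conditional variance at most $(T/w+1)/4$.

With (5), (6) and $q\ge c/w$, the mean squared error is at most $C(\tau/w)/(qT)^2\le Cw/\tau$. Returning to fixed $n$ multiplies this by at most $C(1-\beta)^{-1/2}$. ∎

### A.6 Proof of Theorem 3

**(a)** Take a path $e_1\to\cdots\to e_r$ with $\kappa(\mathcal C)$ overtakes, and write $e_j=(s_j,t_j)$. Dates increase along the path, so $r\le\tau$. Define the arrival windows
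$$I_j=\big(s_j-j/r,\ s_j-(j-1)/r\big].$$
Suppose that, for every $j$, some unit $i_j$ arrives in $I_j$ and is treated at date $t_j$. Then $i_{j+1}$ is left waiting when $i_j$ is treated, so $Q_{i_j}\le Q_{i_{j+1}}$. On an overtake, $I_{j+1}$ precedes $I_j$, so the inequality is strict. This requires $K\ge\kappa(\mathcal C)+1$.

Now set $Y^d=\sum_j\omega_j\mathbf 1(A\in I_j,\ d=t_j-s_j)$. If $K\le\kappa(\mathcal C)$, some bit is unexposed in every realization. Bit $j$ has coefficient $a_{e_j}/r$ in $\psi$, and Lemma 2 gives the bound.

**(b)** Let $h(e)$ be the largest number of overtakes on a path ending at $e$, and put $\epsilon=\min\{\beta,1-\beta\}/\tau$. Assign a unit of cohort $s$ as follows.

- For each cell $e=(s,t)\in\mathcal C$, with probability $\epsilon$, *book* it for date $t$ and give it label $2+h(e)$.
- With probability $\beta-\epsilon\,\#\{e\in\mathcal C:e\text{ has date }s\}$, book it for date $s$ and give it label 1.
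- Otherwise give it label $\kappa(\mathcal C)+3$.

Fewer than $\tau$ cells share a cohort or a date. The probabilities are therefore valid, and each booking has probability at least $\epsilon$. Two cells of one cohort are joined by an overtake, so they receive different labels. Each booked group thus has a single booked date.

We claim that the fluid allocation serves every booked group exactly on its date. Suppose this holds before date $t$. The groups booked for $t$ have total size $\beta m=b$, so it suffices to show that they outrank all other waiting groups. This is clear for the group with label 1, and for comparisons with the last queue.

It remains to compare $e=(s,t)\in\mathcal C$ with a waiting cell $e'=(s',t')$ having $t'>t$. Here $e\to e'$. If the edge is an overtake, then $h(e)<h(e')$. If not, then $h(e)\le h(e')$ and $s<s'$. In both cases $e$ outranks $e'$, which proves the claim.

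By Lemma 3, the number of units in a booked group that miss their date is $O(\sqrt n)$ in $L_2$. The group has at least $\epsilon m/2$ units except with probability $O(1/n)$. Given its size, it is an iid sample from its cohort. Its mean observed outcome therefore estimates the corresponding cell mean with mean squared error $O(1/n)$, uniformly over outcome laws. ∎

### A.7 Proof of Corollary 2

An overtake leads to a cell with a strictly longer wait. The cells of a single delay therefore have $\kappa=0$, which gives the first claim.

For two delays, call a cell *short* if its wait is $v$ and *long* if its wait is $w$. Short cells have dates $v+1,\ldots,\tau-w+v$, and long cells have dates $w+1,\ldots,\tau$. Start with the short cell at date $w$, and alternate between long and short cells on consecutive dates. Every step is an edge because $v\ge1$. Every step from short to long is an overtake because $w\ge v+1$. This path has $\lfloor(\tau-2w+v)/2\rfloor+1$ overtakes.

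Conversely, every overtake goes from a short cell to a long one. On a path with $N\ge2$ overtakes, at least $2N-2$ cells lie between the end of the first overtake and the start of the last, inclusive. Their dates are distinct and lie in $[w+1,\tau-w+v]$. Hence $2N-2\le\tau-2w+v$. Theorem 3 now gives the remaining claims. ∎

### A.8 Proof of Theorem 4

Let $T=\tau-2w\ge\tau/2$. In this proof, *short* and *long* refer to waits $w$ and $2w$.

**Lower bound.** At each date in $\mathcal T=\{2w+1,\ldots,\tau-w\}$, both a short and a long cell enter $\psi_{w,2w}$. There are $T'=\tau-3w\ge\tau/4$ such dates. We consider only short and long units treated during $\mathcal T$, and call their treatment dates *active*.

Divide the active dates into *runs* by cutting wherever consecutive active dates differ by at least $w$. Let $G$ be the number of cuts.

Take two of these units, treated at dates $t<t'<t+w$. The second has cohort at most $t'-w<t$, so it is left waiting at date $t$. Its label is therefore at least that of the first. If the first is short and the second is long, the second arrived earlier, since $t'-2w<t-w$. Its label is then strictly larger.

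From the start of $\mathcal T$, lay down $N=\lfloor T'/\ell\rfloor$ consecutive *fine* blocks of $\ell$ dates, where
$$\ell=\min\big\{\lceil w/\sqrt K\rceil,\ \lfloor T'/(8K)\rfloor\big\}\ge1.$$
Then $N\ge8K$ and $N\ge T'/(2\ell)$. Call a fine block *mixed* if both a short and a long unit are treated in it.

Suppose $M$ mixed blocks have all their active dates in the same run. From these blocks, in order, choose alternately a short and a long unit. Choose any short or long unit on each remaining active date of the run. Along the resulting sequence, labels never decrease, and they increase at least $\lfloor M/2\rfloor$ times. Hence $M\le2K-1$. At most $G$ blocks meet more than one run, so at most $2K(G+1)$ blocks are mixed in total.

In the same way, lay down *coarse* blocks of $\ell'=\lfloor w/2\rfloor\ge w/3$ dates. Each cut spans at least $w-1\ge2\ell'-1$ consecutive inactive dates. So at least $G$ coarse blocks have no active date.

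Give each fine block a short bit and a long bit, and give each coarse block one bit. For a unit of cohort $s$, define the outcomes as follows.

- $Y^w$ is half the short bit of the fine block containing date $s+w$.
- $Y^{2w}$ is half the sum of the long bit and the coarse bit for date $s+2w$.

A bit counts as zero if the date lies in no block of that kind. All other potential outcomes are zero.

Fine bits have coefficients $\pm\ell/(2T)$ in the estimand, and coarse bits have coefficient $\ell'/(2T)$. Lemma 2 bounds the risk below by
$$\frac1{16T^2}\,\mathbb E\Big[\ell^2\{N-2K(G+1)\}_++\ell'^2G\Big].$$
If $2K(G+1)\le N/2$, the bracket is at least $\ell T'/4$. Otherwise $G>N/(4K)-1\ge N/(8K)$, and the bracket is at least $w^2T'/(144K\ell)$. The risk is therefore at least
$$\frac c\tau\min\Big\{\ell,\ \frac{w^2}{K\ell}\Big\}.$$
Our choice of $\ell$ satisfies $\ell\ge\min\{w/\sqrt K,\ \tau/(64K)\}$ and $w^2/(K\ell)\ge\frac12\min\{w/\sqrt K,\ w^2/K\}$. This gives the lower bound $c\rho$.

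**Upper bound.** Write $\psi_{w,2w}=T^{-1}\sum_{t=1}^\tau(f_t+f'_t)$. Here $f_t$ is the mean of the long cell at date $t$, and $f'_t$ is minus the mean of the short cell. A term is zero if its cohort is outside $\{1,\ldots,T\}$, and we ignore such cells.

We draw a random set $\mathcal C$ of cells with $\kappa(\mathcal C)\le K-3$ and run the design of Theorem 3(b). There are finitely many possible sets, and our estimator has bounded weights. In the limit $n\to\infty$, we may therefore treat the means of the included cells as known.

Fix an integer $J\ge2$. Divide the positive integers into segments, each made of $J$ blocks of $2w$ dates. In each segment, independently choose one block uniformly as a *pause*, and include no cell with a date in it. The remaining dates in $[1,\tau]$ form intervals of length at most $\Lambda=4Jw$. An edge advances the date by at most $2w$, so no path crosses a pause. We also allow $J=\infty$, meaning no pauses and $\Lambda=\tau$.

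There are two ways to choose the cells.

- If $\Lambda\le K-2$, include both cells at every unpaused date. A path then has at most $K-3$ edges.
- If $\Lambda>K-2$, cut each interval into at most $K-2$ pieces of length at most $\lceil\Lambda/(K-2)\rceil\le6\Lambda/K$. For each piece, toss a fair coin to include either its short cells or its long cells. Every overtake moves to a later piece, so a path has at most $K-3$ overtakes.

Weight each included term by $T^{-1}(1-1/J)^{-1}$, doubling the weight in the second case. The weighted sum is unbiased.

For finite $J$, at most $\tau/(2Jw)+1$ segments meet $[1,\tau]$. Each contributes at most $Cw^2/T^2$ to the variance of the conditional mean given the pauses. Given the pauses, the coins contribute at most $CT^{-2}$ times the sum of squared piece lengths, and that sum is at most $6\tau\Lambda/K$. The variance is therefore at most
$$C\Big(\frac w{J\tau}+\frac{w^2}{\tau^2}\Big)\mathbf 1(J<\infty)+C\,\frac\Lambda{K\tau}\,\mathbf 1(\Lambda>K-2).\tag{7}$$

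It remains to choose $J$.

1. Suppose $K\le16w^2$ and $w\sqrt K\ge\tau$. Then $\rho\ge1/(4K)$. With $J=\infty$, (7) is at most $C/K$.
2. Suppose $K\le16w^2$ and $w\sqrt K<\tau$. Then $\rho\ge w/(4\tau\sqrt K)$. With $J=\lceil\sqrt K\rceil$, (7) is at most $Cw/(\tau\sqrt K)$.
3. Suppose $K>16w^2$. Since $K\le\tau$, we have $\rho=w^2/(\tau K)$. Take $J=\lfloor(K-2)/(4w)\rfloor\ge\max\{2,K/(16w)\}$. Then $\Lambda\le K-2$, and (7) is at most $Cw^2/(\tau K)$.

In each case the limiting risk is at most $C\rho$. ∎
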